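\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\gap}{{\rm gap}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{{\rm d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Cal}{\mathcal{C}}
\newcommand{\Hist}{\mathcal{E}}
\newcommand{\Poi}{\mathcal{P}}

\begin{document}

\title[Domination of MCMC by independent sampling]{Domination of MCMC by independent sampling and sharp error bounds for every integrable function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
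We prove that the values of an integrable function along a stationary Markov chain with a spectral gap are, after centering, conditional expectations of an explicit i.i.d.\ sequence. Hence upper bounds for convex functions of independent variables carry over to Markov chain Monte Carlo (MCMC), at the cost of an absolute constant. Reversibility, minorization and higher moments are not needed. Conversely, such a domination forces a power of the kernel to have a spectral gap. As an application we determine, up to absolute constants, the worst case error of MCMC for every distribution of the modulus of the centered integrand, down to exponentially small failure probabilities.
\end{abstract}

\maketitle

\section{Introduction}
Let $\pi$ be a probability measure on a measurable space $G$ and let $f\colon G\to\R$ be integrable. To compute $\E_\pi(f)=\int_G f\,\dint\pi$, an MCMC method runs a Markov chain $(X_j)_{j\in\N}$ with stationary distribution $\pi$ and returns
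\[
S_{n,n_0}(f)=\frac1n\sum_{j=1}^n f(X_{j+n_0}),
\]
where $n_0$ is the burn-in. The basic question of the error analysis is how much is lost in comparison with independent sampling.

Rudolf and Schweizer \cite{RS15} studied this question for the absolute mean error and $f\in L_p(\pi)$ with $p\in(1,2)$, so that the variance may be infinite. For reversible uniformly ergodic chains they obtained the order $n^{1/p-1}$ of independent sampling. Under a spectral gap they lost an arbitrarily small amount in the exponent. This loss was removed in \cite[Remark~3]{NRR20} for finite stationary chains, and by Hofstadler \cite{Ho24} on general spaces and under a weaker assumption than a gap.

Other integrands and error criteria have their own literature. For bounded $f$ a spectral gap gives inequalities of Hoeffding and Bernstein type \cite{FJS21,JSF18,LP04,Le98,Pa15}. For $f\in L_q(\pi)$ with $q\ge2$ it gives moment inequalities \cite{NRR20,Sh95}. Under drift and minorization conditions, unbounded functions can be treated by regeneration \cite{AB15}. Each of these results extends one particular inequality from independent variables to Markov chains.

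We show that all convex inequalities extend at once. Under a spectral gap, the whole vector $(f(X_j)-\E_\pi(f))_{j\le n}$ is dominated in the convex order by a vector with i.i.d.\ coordinates. The result has the following features:
\begin{itemize}
\item It holds for every $f\in L_1(\pi)$ and every convex function of the vector. This includes weighted sums, maxima of partial sums, sums with coefficients in a Banach space and norms of random matrices.
\item The chain enters only through its relaxation time. For every chain, this is the best possible parameter up to an absolute factor.
\item For the MCMC average it yields an explicit error bound in terms of the quantiles of $\abs{f-\E_\pi(f)}$. This bound is sharp for every quantile function.
\end{itemize}
The closest earlier statement known to us concerns bounded $f$. The Hoeffding inequality of \cite{FJS21} says that the vector is subgaussian, and van Handel's form \cite{vH25} of Talagrand's comparison theorem then dominates it by a Gaussian vector. That argument sees only $\norm{f}_\infty$ and rests on the majorizing measure theorem. The comparison of Le\'on and Perron \cite{LP04} with a two-state chain concerns exponential moments of the sum.

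Our proof is elementary. A spectral gap gives no uniform control of the future given the present state. We therefore observe the chain through sparse, noisy and unbiased reports, starting with the largest values of $\abs f$. The reports carry so little information that the chain keeps mixing conditionally on \emph{every} possible list of them. The martingale generated by the reports can then be compared with an independent sum, one increment at a time.

\section{Main results}
The results of this section are proved in Section~\ref{sec:proofs}. Let $P$ be the Markov operator of the chain, acting on $L_2=L_2(\pi)$. Unless stated otherwise the chain is stationary, and $S_n=S_{n,0}$. The spectral gap and the relaxation time are
\[
\gap(P)=1-\norm{P-\E_\pi}_{L_2\to L_2},\qquad
\tau(P)=\min\{t\in\N\colon \norm{P^t-\E_\pi}_{L_2\to L_2}\le 1/2\}.
\]
Note that $\tau(P)\le\lceil1/\gap(P)\rceil$.

Put $\bar f=f-\E_\pi(f)$. Let $f^*$ be the nonincreasing right-continuous function on $(0,1)$ that has the same distribution as $\abs{\bar f}$, and set $f^*=0$ on $[1,\infty)$. For nonincreasing $g\ge0$ vanishing on $[1,\infty)$ we use the operators of Hardy and Calder\'on, see \cite[Chapter~3]{BS88},
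\[
Hg(u)=\int_u^\infty g(s)\,\frac{\dint s}{s},\qquad
\Cal g(u)=\frac1u\int_0^u g(s)\,\dint s+Hg(u).
\]
For integrable random vectors in $\R^n$ we write $Z\preceq Z'$ if $\E\varphi(Z)\le\E\varphi(Z')$ for all convex $\varphi\colon\R^n\to\R$. Throughout, $\eps,\eps_j$ are fair signs and $U,U_j$ are uniform on $(0,1)$, all independent.

\begin{theorem}\label{thm:dom}
For $\tau\in\N$ and $f\in L_1(\pi)$ define the i.i.d.\ variables
\[
W_j=\eps_j\,\tau\,Hf^*(\tau U_j),\qquad j\in\N.
\]
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, whenever $\tau(P)\le\tau$,
\begin{equation}\label{eq:dom}
\big(\bar f(X_1),\dots,\bar f(X_n)\big)\preceq C\,(W_1,\dots,W_n)
\end{equation}
for all $f\in L_1(\pi)$ and all $n\in\N$.
\item[(ii)] If a stationary chain satisfies \eqref{eq:dom} with some $C\ge1$ and $\tau$, for all bounded $f$ and all $n$, then $\tau(P)\le32\,C^2\tau$.
\end{enumerate}
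\end{theorem}

By Strassen's theorem \cite{St65}, $Z\preceq Z'$ holds if and only if there is a coupling with $Z=\E[Z'\mid Z]$. So \eqref{eq:dom} says that the output of the chain is a conditional expectation of independent variables.

The form of $W_j$ shows two prices for using a Markov chain. First, $W_j$ vanishes unless $U_j<1/\tau$, and then it has weight $\tau$. Thus $n$ steps count as $n/\tau$ independent samples. Second, $f^*$ is replaced by $Hf^*$, because a chain may leave a large value of $\abs f$ gradually. In $L_p$ the second price is only a constant. Indeed, Hardy's inequality $\norm{Hg}_p\le p\norm g_p$ gives
\begin{equation}\label{eq:Wp}
(\E\abs{W_j}^p)^{1/p}\le p\,\tau^{1-1/p}\norm{\bar f}_p,\qquad p\ge1.
\end{equation}
The constant $C$ that comes out of our proof is large, and we make no attempt to optimize it. Here are three examples of transferred inequalities.

\begin{corollary}\label{cor:transfer}
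Let $\tau(P)\le\tau$. The following bounds hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] If $p\in[1,2]$ and $c_1,\dots,c_n$ lie in a Banach space with Rademacher type $p$ constant $T_p$, then
\[
\Big(\E\max_{k\le n}\Big\Vert\sum_{j\le k}\bar f(X_j)c_j\Big\Vert^p\Big)^{1/p}
\le C\,T_p\,\tau^{1-1/p}\norm f_p\Big(\sum_{j\le n}\norm{c_j}^p\Big)^{1/p}.
\]
\item[(b)] If $q\ge2$ and $c\in\R^n$, then
\[
\Big(\E\max_{k\le n}\Big\vert\sum_{j\le k}\bar f(X_j)c_j\Big\vert^q\Big)^{1/q}
\le C\Big(\sqrt{q\tau}\,\norm f_2\norm c_{\ell_2}+q\,\tau^{1-1/q}\norm f_q\norm c_{\ell_q}\Big).
\]
\item[(c)] If $\bar f(X_1),\dots,\bar f(X_{d^2})$ are arranged in any fixed order as a $d\times d$ matrix, then its expected operator norm is at most $C\tau^{3/4}\sqrt d\,\norm f_4$.
\end{enumerate}
\end{corollary}

With $c_j=1/n$, part (a) gives the optimal order $(n/\tau)^{1/p-1}$ in the problem of \cite{RS15}. For $n\ge q\tau$, part (b) refines the bound $C\sqrt{q\tau/n}\,\norm f_q$ of \cite{NRR20}, since only $\norm f_2$ appears in the leading term.

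We now turn to the error of $S_n$ for an arbitrary integrand. For $\delta\in(0,1]$ let
\begin{align*}
\norm Z_{(\delta)}&=\sup\{\E[\Phi\abs Z]\colon 0\le\Phi\le1/\delta,\ \E\Phi=1\}\\
&=\inf_{t\ge0}\big(t+\delta^{-1}\E(\abs Z-t)_+\big)
\end{align*}
be the mean of $\abs Z$ over the worst $\delta$-fraction of outcomes. For $\delta=1$ this is $\E\abs Z$. It is also a confidence bound, because $\Prob(\abs Z>\norm Z_{(\delta)})\le\delta$.

\begin{theorem}\label{thm:error}
Let $\tau,n\in\N$, $m=n/\tau$ and $\delta\in(0,1]$. Assume that $v=\log(e/\delta)/m\le1$ and put
\[
\Psi_f(m,\delta)=\frac1m\,\Cal f^*\Big(\frac\delta m\Big)+\Big(v\int_v^1f^*(s)^2\,\dint s\Big)^{1/2}.
\]
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\tau(P)\le\tau$, then every $f\in L_1(\pi)$ satisfies
\[\norm{S_n(f)-\E_\pi(f)}_{(\delta)}\le C\,\Psi_f(m,\delta).
\]
\item[(ii)] Let $\tau\ge18$ and let $\pi$ be uniform on $G=\{\pm1\}\times(0,1)$. There are two reversible kernels with $\gap(P)\ge1/\tau$, depending only on $\tau$, with the following property. For all such $n,\delta$ and every $f(\sigma,u)=\sigma g(u)$ with $g\ge0$ nonincreasing and integrable, at least one of them satisfies
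\[
\norm{S_n(f)-\E_\pi(f)}_{(\delta)}\ge c\,\Psi_f(m,\delta).
\]
\end{enumerate}
\end{theorem}

In (ii) we have $f^*=g$ almost everywhere, so the bound in (i) cannot be improved for any quantile function. Table~\ref{tab:examples} lists some cases. Its second row corresponds to the example $f(x)=\abs x^{-d/2}$ of \cite{RS15}. The exponent $1+\theta$ in its last row is known from regeneration methods \cite{AB15}. Here it follows from the gap alone.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
$f^*(s)$ & order of $\Psi_f(m,\delta)$\\ \hline
$s^{-1/p}$, $1<p<2$ & $\delta^{-1/p}m^{1/p-1}$\\ \hline
$s^{-1/2}$ & $(\delta m)^{-1/2}+\sqrt{v\log(1/v)}$\\ \hline
$s^{-1/p}$, $p>2$ & $\delta^{-1/p}m^{1/p-1}+\sqrt v$\\ \hline
$\log^\theta(1/s)$, $\theta\ge0$ & $m^{-1}\log^{1+\theta}(em/\delta)+\sqrt v$\\ \hline
\end{tabular}
\medskip
\caption{Worst case error of MCMC, up to factors depending only on $p$ or $\theta$.}
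\label{tab:examples}
\end{table}

Finally, suppose that $X_1$ has a density bounded by $M$ with respect to $\pi$. The density $g$ of $X_{n_0+1}$ satisfies $g\le2+M\ind_{\{g>2\}}$ and $\pi(g>2)\le\norm{g-1}_2^2\le M4^{-\lfloor n_0/\tau\rfloor}$. Hence, for $n\ge\tau$,
\[
\E\abs{S_{n,n_0}(f)-\E_\pi(f)}\le2C\,\Psi_f(m,1)+M\int_0^{M4^{-\lfloor n_0/\tau\rfloor}}f^*(s)\,\dint s.
\]
This gives a rule for the burn-in for every integrable $f$: choose $n_0$ so that the last term is below the desired accuracy.

\section{Auxiliary results and proofs}\label{sec:proofs}
From now on $C,C_1,C_2$ are absolute constants, and $C$ may change from line to line. The unit vectors of $\R^n$ are denoted by $\ee_j$. The elementary rules for $\preceq$ are collected in Lemma~\ref{lem:order} in the appendix. The \emph{level} of $u\in(0,1)$ is the $k\in\N$ with $2^{-k}\le u<2^{1-k}$. We write $\kappa,\kappa_j$ for the levels of $U,U_j$, so that $\Prob(\kappa=k)=2^{-k}$.

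\subsection{Proof of Theorem~\ref{thm:dom}}
We prove the following statement for weakly correlated chains.

\begin{proposition}\label{prop:core}
Let $Y_1,\dots,Y_N$ be a possibly inhomogeneous Markov chain in which every $Y_i$ has the same law $\mu$. Assume that its transition operators satisfy
\[
\norm{P_i-\E_\mu}_{L_2(\mu)\to L_2(\mu)}\le\rho:=2^{-33}.
\]
Let $\ell_i\in\N$ and $\xi_i\in\R$ be functions of $Y_i$ with $\Prob(\ell_i=k)=2^{-k}$ and $\abs{\xi_i}\le a(\ell_i)$, where $a$ is nondecreasing and $\E a(\kappa)<\infty$. Put $b(h)=a(1)+\dots+a(h)$. Then
\[
(\xi_i-\E\xi_i)_{i\le N}\preceq C\,(\eps_i\,b(\kappa_i))_{i\le N}.
\]
\end{proposition}

Let us first deduce Theorem~\ref{thm:dom}(i). Put $k=33\tau$. We may assume that $2k$ divides $n$, and we cut $\{1,\dots,n\}$ into blocks of length $k$. By Lemma~\ref{lem:order}(b) we can treat the odd and the even blocks separately. Choose $J_i$ uniformly in the $i$th block of the given parity, independently. The restriction of $(\bar f(X_j))_j$ to these blocks is the conditional expectation of $k\sum_i\bar f(X_{J_i})\ee_{J_i}$ given the chain.

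Fix the $J_i$ and let $Y_i=(X_{J_i},R_i)$ with independent uniform $R_i$. Since $J_{i+1}-J_i\ge33\tau$, the assumption on the $P_i$ holds. Using $R_i$ to break ties, we can write $\abs{\bar f(X_{J_i})}=f^*(U_i')$ with a uniformly distributed function $U_i'$ of $Y_i$. Let $\ell_i$ be the level of $U'_i$ and $a(l)=f^*(2^{-l})$. Then $b(\kappa)\le2Hf^*(U/4)$, so $\eps b(\kappa)\preceq8\eps Hf^*(U)$ by Lemma~\ref{lem:order}(d). Proposition~\ref{prop:core} now gives
\[
\sum_i\bar f(X_{J_i})\ee_{J_i}\preceq C\sum_i\eps_iHf^*(U_i)\ee_{J_i},
\]
conditionally on the $J_i$ and hence also unconditionally.

With probability at least $1/2$, a block contains an index $j$ with $U_j<1/\tau$. Keep one such index, chosen uniformly, and average over the signs of the others. Lemma~\ref{lem:order}(a) and (d) show that
\[
\eps Hf^*(U)\ee_{J_i}\preceq2\sum_{j\text{ in block }i}\eps_jHf^*(\tau U_j)\ee_j .
\]
Summing over the blocks by Lemma~\ref{lem:order}(c) and multiplying by $k$ proves \eqref{eq:dom}.

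\medskip
We turn to Proposition~\ref{prop:core}. By approximation we may assume that $a>0$ and that $\xi_i=0$ whenever $\ell_i$ exceeds some fixed number. We put $a(0)=b(0)=0$. We extend the chain to $i\in\mathbb Z$ by independent variables with $\xi_i=0$, and call the indices \emph{sites}.

\subsubsection*{Cells}
Fix $r\in\{0,1,2,3\}$ and $t\in\{0,1,2\}$. The \emph{scales} are the numbers $L=2^r16^s$ with $s\in\N_0$. The \emph{cells} of scale $L$ are the intervals
\[
Q=tL+3Lk+\{1,\dots,3L\},\qquad k\in\mathbb Z.
\]
Since $16\equiv1$ modulo $3$, a cell of scale $16L$ is a union of cells of scale $L$. The middle third of a cell is its \emph{core}, and the other two thirds are its \emph{margins}.

A site $i$ is \emph{active at scale $L$} if it lies in the core of a cell of scale $L$ and $L\le\ell_i<2L$. Let $\eta_i=\xi_i$ if $i$ is active at some scale, and $\eta_i=0$ otherwise. Every site is active for exactly one of the twelve pairs $(r,t)$. By Lemma~\ref{lem:order}(b) it therefore suffices to dominate $\eta-\E\eta$. Only finitely many scales matter, and we work on a finite interval made of cells of the largest one.

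If $i$ is active at a scale smaller than $L$, then $\ell_i<L/8$. Hence
\begin{equation}\label{eq:low}
\abs{\eta_i}\le2b(L)/L\quad\text{if $i$ is not active at any scale}\ge L.
\end{equation}

\subsubsection*{Reports}
We visit the cells in a fixed order of decreasing scale. A cell that lies in a previously closed cell is \emph{skipped}. For any other cell $Q$, of scale $L$, let $A$ be the set of its sites that are active at scale $L$. If $A$ is empty, the \emph{outcome} of $Q$ is $\emptyset$. Otherwise $Q$ is \emph{closed}, and its outcome is a random \emph{report}
\[
\omega=(h,j,\sigma)\in\{L,\dots,3L\}\times Q\times\{\pm1\}.
\]
To define it, put
\[
h^*=\max_{i,i'\in A}\big(\min\{\ell_i,\ell_{i'}\}+\lceil\abs{i-i'}/2\rceil\big)\in\{L,\dots,3L\}.
\]
No site of $A$ has level above $h^*$, and for $k\le h^*$ at most $2(h^*-k)+1$ of them have level at least $k$. Since
\begin{equation}\label{eq:abel}
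\sum_{k=1}^h\big(a(k)-a(k-1)\big)(h-k+1)=b(h),
\end{equation}
we get $\sum_{i\in A}a(\ell_i)\le2b(h^*)$. Thus
\[
w_j=\frac{a(\ell_j)\ind_A(j)}{4b(h^*)}+\frac1{3L}\Big(1-\sum_{i\in A}\frac{a(\ell_i)}{4b(h^*)}\Big),\qquad j\in Q,
\]
is a probability vector with $w_j\ge1/(6L)$. It depends only on the $Y_i$ in the core. As $Q$ is not skipped, none of its sites is active at a larger scale. So \eqref{eq:low} gives $\abs{\eta_j}\le12w_jb(h^*)$ for all $j\in Q$.

The report is drawn with fresh randomness as follows.
\begin{itemize}
\item With probability $1/2$, take $h=h^*$, draw $j$ from $w$, and draw $\sigma$ with mean $\eta_j/(24w_jb(h^*))\in[-1/2,1/2]$.
\item With probability $1/2$, take $h=\min\{L-1+\kappa,3L\}$ and draw $j$ and $\sigma$ uniformly.
\end{itemize}
Given $Y$, the mean of $48\sigma b(h)\ee_j$ is the restriction of $\eta$ to $Q$. The closed cells are disjoint, are determined by $Y$, and cover the support of $\eta$. Consequently
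\begin{equation}\label{eq:V}
V=\sum_{\text{reports }(h,j,\sigma)}48\,\sigma\,b(h)\,\ee_j\qquad\text{satisfies}\qquad\E[V\mid Y]=\eta .
\end{equation}

For a cell that is not skipped, let $F_\omega$ be the probability of the report $\omega=(h,j,\sigma)$ given $Y$. It is a function of $Y_j$ and the core, and
\begin{equation}\label{eq:Fbar}
\tfrac14\bar F_\omega\le F_\omega\le\bar F_\omega,\qquad
\bar F_\omega=\tfrac12\ind_{\{A\ne\emptyset\}}\Big(\ind_{\{h^*=h\}}w_j+\frac{\theta_h}{3L}\Big).
\end{equation}
Here $\theta_h\in[2^{-2L},2^{L-h}]$ is the probability of $h$ in the second branch. The function $\bar F_\omega$ depends only on the core. Let $p_\omega=\E\bar F_\omega$.

We need two auxiliary results. Lemma~\ref{lem:prior} estimates $p_\omega$. Lemma~\ref{lem:posterior} shows that, after any conditioning on earlier outcomes, a report remains as rare and has only a local effect.

\begin{lemma}\label{lem:prior}
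Every report $\omega=(h,j,\sigma)$ of scale $L$ satisfies $2^{-6L}\le p_\omega\le C2^{-h}$.
\end{lemma}
\begin{proof}
We have $2^{-L}\le\Prob(A\ne\emptyset)\le L2^{1-L}$. So the term with $\theta_h$ in \eqref{eq:Fbar} contributes at least $2^{-3L}/(6L)\ge2^{-6L}$ and at most $2^{-h}$. For the other term we claim that
\begin{equation}\label{eq:claim}
\Prob(h^*\ge h)\le CL2^{-h},\qquad\Prob(\ell_j\ge k,\ h^*\ge h)\le C(h-k+1)2^{-h}
\end{equation}
for $L\le k\le h$, where $h^*=0$ if $A=\emptyset$. Since $j\in A$ implies $\ell_j\ge L$, the second bound and \eqref{eq:abel} give $\E[a(\ell_j)\ind_A(j)\ind_{\{h^*=h\}}]\le Cb(h)2^{-h}$. With the first bound we obtain $\E[\ind_{\{h^*=h\}}w_j]\le C2^{-h}$, as required.

To prove \eqref{eq:claim}, note that events $E,E'$ determined by two intervals of sites at distance $D$ satisfy
\begin{equation}\label{eq:cov}
\Prob(E\cap E')\le\Prob(E)\Prob(E')+\rho^D\sqrt{\Prob(E)\Prob(E')}.
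\end{equation}
The event $\{h^*\ge h\}$ is covered by the events
\[
E_{i,d}=\{\ell_i\ge l,\ \ell_{i+d}\ge l\},\qquad l=\max\{L,h-\lceil d/2\rceil\},
\]
where $0\le d<L$ and $i$ lies in the core. By \eqref{eq:cov} and $l>d$,
\[
\Prob(E_{i,d})\le2^{1-l}(2^{1-l}+\rho^d)\le2^{2-l-d}\le q_d:=8\cdot2^{-h-d/2}.
\]
Summing over $i$ and $d$ gives the first bound.

For the second bound fix $d$. There are at most $d+1+2(h-k)$ values of $i$ for which $[i,i+d]$ is within distance $h-k$ of $j$, and each contributes at most $q_d$. By \eqref{eq:cov}, the remaining values together contribute at most
\[
L2^{1-k}q_d+2\sum_{D>h-k}2^{-D}\sqrt{2^{1-k}q_d}\le q_d+8\cdot2^{-h-d/4}.
\]
Summing over $d$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:posterior}
Let $\Hist$ be a possible list of outcomes of the cells before $Q$, under which $Q$ is not skipped. Then every outcome of $Q$ has positive probability given $\Hist$, and
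\[
\Prob(\omega\mid\Hist)\le32\,p_\omega
\]
for every report $\omega$. Moreover, let $i$ be a site at distance $d\ge1$ from $Q$ that lies in no cell closed under $\Hist$. Then, for all bounded measurable $g$,
\[
\big\vert\E[g(Y_i)\mid\Hist,\omega]-\E[g(Y_i)\mid\Hist,\emptyset]\big\vert\le C8^{-d}\sup\abs g .
\]
\end{lemma}
\begin{proof}
To a bounded function $F\ge0$ of $(Y_k,\dots,Y_l)$ we associate the operator $M$ on $L_2(\mu)$ with $\langle u,Mv\rangle=\E[u(Y_k)Fv(Y_l)]$. Note that $\norm M\le\sup F$. We call $M/\E F$ the normalized operator.

Let $\alpha(T)$ be the norm of the exterior square of an operator $T$, that is, the largest factor by which $T$ expands two-dimensional areas. Its use for the stability of filters goes back to \cite{AZ97}. It is submultiplicative, $\alpha(T)\le\norm T^2$, and
\begin{equation}\label{eq:det}
\abs{\langle u,Tv\rangle\langle u',Tv'\rangle-\langle u,Tv'\rangle\langle u',Tv\rangle}
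\le\alpha(T)\norm u\norm{u'}\norm v\norm{v'}.
\end{equation}
Every plane contains a unit vector of mean zero, so $\alpha(P_k)\le\rho$.

\emph{Step 1: the likelihood is a product.} Consider the list of all outcomes up to some stage. Its probability given $Y$ is the product of the $F_\omega$ over the closed cells and of indicators $\ind_{\{\ell_k\notin B_k\}}$ over the sites $k$. Here $B_k$ is the union of the ranges $[L,2L)$ of those cells with outcome $\emptyset$ whose core contains $k$. We divide the sites into \emph{pieces}, namely the closed cells and the remaining single sites, and group the factors accordingly. We claim that the normalized operator $M$ of every piece $I$ satisfies
\begin{equation}\label{eq:piece}
\norm M\le16,\qquad\rho\,\alpha(M)\le32^{-\abs I}.
\end{equation}

For a single site, $B_k$ cannot contain both $1$ and $2$. So the factor has mean at least $1/4$, which gives $\norm M\le4$ and \eqref{eq:piece}.

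Now take a closed cell of scale $L$ with report $\omega=(h,j,\sigma)$. Let $F$ be its factor and $M_\omega$ the unnormalized operator. Its sites have $B_k\subset[16L,\infty)$. By \eqref{eq:Fbar} and Lemma~\ref{lem:prior},
\[
\E F\ge\tfrac14\big(p_\omega-6L\,2^{-16L}\big)\ge p_\omega/8\ge2^{-9L}.
\]
Let $\bar M$ be the operator of $\bar F_\omega$ on the core. Let $P'$ and $P''$ be the products of the $L$ transition operators across the left and the right margin. Both are within $\rho^L$ of $\E_\mu$. Since $0\le F\le\bar F_\omega\le1$,
\begin{equation}\label{eq:Momega}
\norm{M_\omega}\le\norm{P'\bar MP''}\le p_\omega+2\rho^L\le2p_\omega .
\end{equation}
This gives $\norm M\le16$. Further, at least one margin does not contain $j$. Splitting off this margin writes $M_\omega$ as a product of $L$ transition operators and of contractions. So $\alpha(M_\omega)\le\rho^L$ and $\alpha(M)\le(2^{18}\rho)^L=32^{-3L}$, which proves \eqref{eq:piece}.

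\emph{Step 2: boundary functions are almost constant.} Call $u\in L_2(\mu)$ \emph{flat} if $\E_\mu u=1$ and $\norm{u-1}\le1/64$. If $\langle1,M1\rangle=1$, $\norm M\le16$ and $u,v$ are flat, then
\begin{equation}\label{eq:flat}
\langle1,Mv\rangle\ge\tfrac34,\qquad\langle u,Mv\rangle\ge\tfrac14,\qquad
P_kMv/\langle1,Mv\rangle\ \text{is flat}.
\end{equation}
The last assertion holds because $\norm{(P_k-\E_\mu)Mv}\le17\rho$. The same is true for the adjoints.

By induction over the pieces, the product of all factors to the right of a piece, conditioned on the last site of that piece, is a positive multiple of a flat function. The same holds on the left. In particular, each outcome of $Q$ has positive probability given $\Hist$.

Let $u,v$ be these flat functions at the two ends of $Q$. Let $M_0$ be the operator of $\prod_{k\in Q}\ind_{\{\ell_k\notin B_k\}}$ under $\Hist$. This product has mean at least $1/2$, so $\langle u,M_0v\rangle\ge1/8$ by \eqref{eq:flat}. With \eqref{eq:Momega} we obtain
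\[
\Prob(\omega\mid\Hist)=\frac{\langle u,M_\omega v\rangle}{\langle u,M_0v\rangle}\le32\,p_\omega .
\]

\emph{Step 3: decay.} By symmetry let $i$ lie to the right of $Q$. The lists $(\Hist,\omega)$ and $(\Hist,\emptyset)$ have the same pieces there, and $\{i\}$ is one of them. Let $T$ be the product, over the pieces strictly between $Q$ and $i$, of the normalized operator times the next transition operator. By \eqref{eq:piece}, $\alpha(T)\le32^{1-d}$.

Let $v$ be the normalized factor of $i$ times the flat function coming from the right of $i$, so that $\norm v\le5$. Let $u_\omega$ and $u_\emptyset$ be the flat functions coming from the left at the first site after $Q$. The two conditional expectations are
\[
\frac{\langle u,T(gv)\rangle}{\langle u,Tv\rangle},\qquad u\in\{u_\omega,u_\emptyset\}.
\]
There are at most $d-1$ pieces in $T$, so both denominators are at least $2^{1-d}/4$ by \eqref{eq:flat}. By \eqref{eq:det} the difference is at most $C\,32^{-d}4^d\sup\abs g$.
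\end{proof}

Now we complete the proof of Proposition~\ref{prop:core}. For a finite measure $\lambda$ on a Euclidean space, let $\Poi(\lambda)=\sum_k\eps_kz_k$, where the $z_k$ are the points of a Poisson process with intensity $\lambda$. Write
\[
V-\E V=\sum_QD_Q,
\]
where the $D_Q$ are the martingale differences obtained by revealing the outcomes one by one. We bound the law of $D_Q$ given the earlier outcomes $\Hist$.

If $Q$ is skipped, then $D_Q=0$. Otherwise $D_Q=Z-\E[Z\mid\Hist]$ with
\[
Z=\E[V\mid\Hist,\text{outcome of }Q]-\E[V\mid\Hist,\emptyset].
\]
As in \eqref{eq:V}, the conditional mean of $V$ at any stage has two parts. One is the sum of the vectors reported so far. The other is the conditional mean of $\eta$, restricted to the sites outside the closed cells.

Let $L$ be the scale of $Q$, and let $d_i$ be the distance of $i$ from $Q$. Then $Z=0$ for the outcome $\emptyset$, while for a report $(h,j,\sigma)$
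\[
Z=48\sigma b(h)\ee_j+\sum_i\Delta_i\ee_i,\qquad
\abs{\Delta_i}\le C8^{-d_i}\cdot\begin{cases}b(L)/L,&d_i\le L,\\ b(2L),&d_i>L.\end{cases}
\]
Indeed, $\Delta_i=0$ in previously closed cells, and no other site is active at a scale above $L$. For $i\in Q$ we have $\Delta_i=-\E[\eta_i\mid\Hist,\emptyset]$, and \eqref{eq:low} applies. For $i\notin Q$ we use Lemma~\ref{lem:posterior} with $\abs{\eta_i}\le b(2L)$. If $1\le d_i\le L$, then $i$ lies in no core of scale $L$, so we may use \eqref{eq:low} instead.

Thus $Z$ is a linear combination of vectors $b(h')\ee_i$ with $L\le h'\le3L$, and the absolute values of its coefficients sum to at most $C_1$. Define $Z'$ by selecting a term $\beta\,b(h')\ee_i$ with probability $\abs\beta/C_1$ and setting $Z'=C_1\,{\rm sign}(\beta)\,b(h')\ee_i$. With the remaining probability put $Z'=0$. The conditional mean of $Z'$ given the outcome is $Z$.

By Lemmas~\ref{lem:prior} and~\ref{lem:posterior}, a report $(h,j,\sigma)$ has conditional probability at most $C2^{-h}$. All reports of $Q$ together have conditional probability at most $CL2^{-L}$. Also $8^{-d_i}\le2^{-2L-d_i}$ for $d_i>L$. Hence
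\[
\Prob\big(Z'=\pm C_1b(h')\ee_i\mid\Hist\big)\le C_2\,2^{-h'-d_i}.
\]
By Lemma~\ref{lem:order}(a) and (e), conditionally on every $\Hist$,
\[
D_Q\preceq C\,\Poi(\lambda_Q),\qquad\lambda_Q=\sum_{h=L}^{3L}\sum_i2^{-h-d_i}\,\delta_{b(h)\ee_i}.
\]

The measures $\lambda_Q$ are deterministic. Each $h$ belongs to at most one scale, and the sum of $2^{-d_i}$ over the cells of one scale is at most $3$. So \eqref{eq:V} and Lemma~\ref{lem:order}(c) and (e) give
\[
\eta-\E\eta\preceq V-\E V\preceq C\,\Poi\Big(\sum_i\sum_{h\ge1}2^{-h}\delta_{b(h)\ee_i}\Big).
\]
The coordinates of the last Poisson sum are independent copies of $R=\sum_{k\le N'}\eps_kb(\kappa_k)$, where $N'$ is Poisson with mean one. Since $b(l)\le l\,b(h)/h$ for $l\le h$,
\[
\Prob(\abs R>3b(h))\le\Prob\Big(\max_{k\le N'}\kappa_k>h\Big)+\Prob\Big(\sum_{k\le N'}\kappa_k>3h\Big)\le4\cdot2^{-h}.
\]
In the last step we used Markov's inequality and $\exp(\E2^{\kappa/3}-1)\le3$. Given $s>0$, choose $h\ge0$ with $3b(h)\le s<3b(h+1)$. Then $\Prob(\abs R>s)\le4\,\Prob(3b(\kappa)>s)$, so $R\preceq12\,\eps\,b(\kappa)$ by Lemma~\ref{lem:order}(d). An application of Lemma~\ref{lem:order}(c) finishes the proof of Proposition~\ref{prop:core}.

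\medskip
It remains to prove Theorem~\ref{thm:dom}(ii). On the complex $L_2$-functions of mean zero put
\[
T(\theta)=\sum_{\abs t<n}\Big(1-\frac{\abs t}n\Big)e^{{\rm i}t\theta}P^{(t)},
\]
where $P^{(t)}=P^t$ and $P^{(-t)}=(P^*)^t$ for $t\ge0$. Then
\[
\langle f,T(\theta)f\rangle=\frac1n\,\E\Big\vert\sum_{j\le n}e^{{\rm i}j\theta}f(X_j)\Big\vert^2.
\]
Applying \eqref{eq:dom} and \eqref{eq:Wp} to the real and imaginary parts of bounded $f$ gives $0\le T(\theta)\le8C^2\tau$. Hence $T(\theta)^2\le8C^2\tau\,T(\theta)$. We integrate over $\theta$, use Parseval's identity and let $n\to\infty$ to obtain
\[
\sum_{t\ge0}\norm{P^tf}_2^2\le8C^2\tau\norm f_2^2.
\]
The terms are nonincreasing, so $(t+1)\norm{P^t-\E_\pi}^2\le8C^2\tau$. The choice $t=\lfloor32C^2\tau\rfloor$ proves the assertion. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}
In each case we have the expectation of a convex function of $(\bar f(X_j))_j$. So we may replace $\bar f(X_j)$ by $CW_j$, and at the end use \eqref{eq:Wp} and $\norm{\bar f}_p\le2\norm f_p$. L\'evy's inequality removes the maxima at the cost of a factor $2$. Then (a) follows from the definition of type $p$.

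For (b), note that $x\mapsto Hf^*(e^{-x})$ is convex, so $t\mapsto\log\Prob(\abs{W_j}\ge t)$ is convex. By \cite{HMO97}, independent symmetric variables $Z_j$ with this property satisfy
\[
\Big(\E\Big\vert\sum_jZ_j\Big\vert^q\Big)^{1/q}\le C\Big(\sum_j\E\abs{Z_j}^q\Big)^{1/q}+C\Big(q\sum_j\E Z_j^2\Big)^{1/2},\qquad q\ge2.
\]
For (c) we use the theorem of Lata{\l}a \cite{La05}. It implies that a $d\times d$ matrix of independent centered copies of $W$ has expected norm at most $C\sqrt d\,(\E W^4)^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:error}}
The functional $\norm\cdot_{(\delta)}$ is a norm and is monotone with respect to $\preceq$. Put
\[
u_0=\delta/m,\quad B=f^*(v),\quad g_1=(f^*-B)_+,\quad g_2=\min\{f^*,B\},\quad s=\norm{g_2}_2,
\]
so that $s^2=vB^2+\int_v^1(f^*)^2$.

\subsubsection*{Upper bound}
Let $T(g)=\sum_{j\le n}\eps_jHg(\tau U_j)$. We prove
\begin{equation}\label{eq:upper}
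\norm{T(g_1)}_{(\delta)}\le4\,\Cal f^*(u_0),\qquad mvB\le\Cal f^*(u_0),\qquad\norm{T(g_2)}_{(\delta)}\le9ms\sqrt v.
\end{equation}
This implies (i), since $S_n(f)-\E_\pi(f)\preceq C\,(T(g_1)+T(g_2))/m$ by Theorem~\ref{thm:dom}.

First let $g=\ind_{(0,y)}$ with $y\le v$, and put $x=my\le\log(e/\delta)$. Then $\Cal g(u_0)$ equals $x/\delta$ if $x\le\delta$, and $1+\log(x/\delta)$ otherwise. In both cases
\begin{equation}\label{eq:indicator}
\Cal g(u_0)\ge\max\{x,\log(1+x/\delta)\}.
\end{equation}
The variable $Hg(\tau U)$ is standard exponential with probability $y/\tau$, and zero otherwise. Hence $\E e^{\abs{T(g)}/2}\le e^x$. By Jensen's inequality and \eqref{eq:indicator},
\[
\norm{T(g)}_{(\delta)}\le2\log\Big(1+\frac{e^x-1}\delta\Big)\le2x+2\log\Big(1+\frac x\delta\Big)\le4\,\Cal g(u_0).
\]
As $g_1$ is an integral of such indicators, the first bound in \eqref{eq:upper} follows. The second follows from \eqref{eq:indicator} and $f^*\ge B\ind_{(0,v)}$.

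For the third we may assume $s>0$. Hardy's inequality gives $\E[Hg_2(\tau U)^k]\le k^kB^{k-2}s^2/\tau$ for $k\ge2$. Therefore $\E e^{tT(g_2)}\le e^{15ms^2t^2}$ whenever $6B\abs t\le1$. For such $t>0$, Jensen's inequality yields
\[
\norm{T(g_2)}_{(\delta)}\le t^{-1}\log(2/\delta)+15ms^2t.
\]
The choice $t=\sqrt v/(6s)$ is admissible and completes the proof of \eqref{eq:upper}.

\subsubsection*{Lower bound}
Both kernels have the form $P=(1-\beta)\,{\rm Id}+\beta P_0$ with $\beta=18/\tau$, where $P_0$ is reversible and $\norm{P_0-\E_\pi}\le17/18$. Thus $\gap(P)\ge1/\tau$.

A trajectory of length $n$ consists of $k$ successive states $Z_1,\dots,Z_k$ of a stationary $P_0$-chain, held for exchangeable times. Here $k-1$ is binomial with parameters $n-1$ and $\beta$, and is independent of that chain. Given $k$ and the $Z_i$, the mean of $S_n(f)$ is $T_k/k$, where $T_k=\sum_{i\le k}f(Z_i)$. By Chebyshev's inequality, $12m\le k\le25m$ with probability at least $1/2$. Hence
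\[
\norm{S_n(f)}_{(\delta)}\ge\frac1{50m}\,\min_{12m\le k\le25m}\norm{T_k}_{(\delta)}.
\]
It remains to produce each of the two terms of $m\Psi_f$, for $k\ge12m$.

For the second term take $P_0=\E_\pi$. Form $r=\lceil mv\rceil$ disjoint groups of $l=\lceil1/v\rceil$ summands, which is possible since $rl\le4m$. The variable $R=\sum_{i\le l}\eps_ig_2(U_i)$ has $\E R^2=ls^2$ and $\E R^4\le3l^2s^4+lB^2s^2\le4l^2s^4$. By H\"older's inequality, $\E\abs R\ge s\sqrt l/2$. Lemma~\ref{lem:order} gives $(\eps_1+\dots+\eps_r)\,\E\abs R\preceq T_k$. All $r$ signs agree with probability $2^{1-r}\ge\delta/2$, so
\[
\norm{T_k}_{(\delta)}\ge\tfrac12\,r\,\E\abs R\ge\tfrac14\,ms\sqrt v .
\]

For the first term, let $P_0$ move from $(\sigma,u)$ as follows. The level of $u$ increases by one with probability $1/3$ and decreases by one with probability $2/3$. A decrease from level $1$ is replaced by drawing a fresh fair sign. In all other cases the sign is kept. The new $u$ is uniform on its level.

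This kernel is reversible. It annihilates the orthogonal complement of the functions of sign and level. On those functions it is the sum of a positive operator of rank one and of two copies of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt2/3$. By the min-max principle, $\norm{P_0-\E_\pi}\le2\sqrt2/3\le17/18$.

Let $u_{\min}$ be the smallest second coordinate among $Z_1,\dots,Z_{\lceil m\rceil}$. The number of these coordinates below $y$ has mean $\lceil m\rceil y$ and variance at most $35\lceil m\rceil y$. The second moment method gives
\[
\Prob(u_{\min}\le y)\ge my/37,\qquad y\le1/m .
\]
At $i$ steps after the minimum, the second coordinate is at most $2^{i+1}u_{\min}$. If this number is below $1$, the sign has not been redrawn in between. So one run of the chain between two redrawings has a sum of $\abs f$ of at least $\Gamma(u_{\min})$, where
\[
\Gamma(y)=f^*(y)+\sum_{1\le i\le10m}f^*(2^{i+1}y).
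\]
Given all second coordinates, the signs of the runs are independent and fair. Hence the conditional mean of $\abs{T_k}$ is at least $\Gamma(u_{\min})$. As $\Gamma$ is nonincreasing,
\[
\norm{T_k}_{(\delta)}\ge\frac1{37u_0}\int_0^{u_0}\Gamma(y)\,\dint y
\ge\frac1{37}\Big(\frac1{u_0}\int_0^{u_0}f^*+\sum_{i\ge1}f^*(2^{i+1}u_0)\Big).
\]
Here the terms with $i>10m$ vanish because $u_0\ge e^{-2m}$. The last sum is at least $Hf^*(u_0)-2f^*(u_0)$. Therefore $\norm{T_k}_{(\delta)}\ge\Cal f^*(u_0)/111$, which proves (ii). \qed

\appendix
\section{The convex order}
The following rules are standard. All random vectors are assumed to be integrable.

\begin{lemma}\label{lem:order}\
\begin{enumerate}
\item[(a)] We have $\E[Z\mid\mathcal G]\preceq Z$ for every $\sigma$-algebra $\mathcal G$. The relation $\preceq$ is transitive, and it is preserved by mixtures, linear maps and $L_1$-limits.
\item[(b)] If $Z_k\preceq c_kW$ with $c_k>0$, then $\sum_kZ_k\preceq(\sum_kc_k)W$. If $\E W=0$ and $0\le c\le c'$, then $cW\preceq c'W$.
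\item[(c)] Let $D_1,\dots,D_r$ be adapted to a filtration and let $Z_1,\dots,Z_r$ be independent. If almost surely the conditional law of each $D_k$ given the past is $\preceq Z_k$, then $\sum_kD_k\preceq\sum_kZ_k$.
\item[(d)] If an event $E$ of positive probability is independent of $Z$, then $Z\preceq\ind_EZ/\Prob(E)$. If $Z,Z'$ are real and symmetric, $c\ge1$, and $\Prob(\abs Z>t)\le c\,\Prob(\abs{Z'}>t)$ for all $t>0$, then $Z\preceq cZ'$.
\item[(e)] The sum of independent copies of $\Poi(\lambda)$ and $\Poi(\lambda')$ has the law of $\Poi(\lambda+\lambda')$. If $\lambda\le c\lambda'$ away from the origin and $c\ge1$, then $\Poi(\lambda)\preceq c\,\Poi(\lambda')$. If $Z$ has law $\lambda$, then $Z-\E Z\preceq4\,\Poi(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from Jensen's inequality. For limits it suffices to test Lipschitz convex functions. For (c), take the $Z_k$ independent of the filtration and replace $D_r,\dots,D_1$ by $Z_r,\dots,Z_1$, in this order.

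The first assertion of (d) is a case of (a). For the second take $\Prob(E)=1/c$. Then $\ind_E\abs Z$ is stochastically smaller than $\abs{Z'}$, and $t\mapsto\E\varphi(\eps t)$ is nondecreasing on $[0,\infty)$ for convex $\varphi$.

The first assertion of (e) is superposition. For the second, keep each point with probability $1/c$ and multiply it by $c$, and then add the missing points, whose signed sum is centered. For the third, let $Z'$ be an independent copy of $Z$. Then $Z-\E Z\preceq\eps(Z-Z')\preceq2\eps Z$. A Poisson process with intensity $\lambda$ is nonempty with probability above $1/2$. Keeping one of its points and using (a) and (d) gives $\eps Z\preceq2\,\Poi(\lambda)$.
\end{proof}

\end{document}
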